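\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Fair Division of Multi-layered Cakes without Long Knives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known procedures for dividing a multi-layered cake proportionally use a long knife, which asks an agent to solve an equation involving several layers at once. We determine when ordinary Robertson--Webb queries on single layers are enough, for $n$ agents with additive valuations whose densities are positive on $m$ copies of $[0,1]$. If $n>m$, a finite deterministic protocol using only such queries finds a complete, feasible, contiguous and exactly proportional multi-allocation. It makes $O(n^{10}\log(nR))$ queries when the densities of each agent vary by a factor of at most $R$. If $n=m\ge2$, no such protocol exists: every finite deterministic protocol needs $m-1$ long-knife or pair-of-knives cuts in the worst case, even for identical agents and without contiguity.
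\end{abstract}

\section{Introduction}
A laboratory has several instruments that run throughout the day, and its members have to agree on a timetable. Each member has her own view of which instrument is useful at which hour. Nobody can operate two instruments at once, and nobody wants to set up the same instrument twice.

Hosseini, Igarashi and Searns \cite{HIS} model this situation by a cake with one layer for each instrument. A division is \emph{feasible} if no agent holds two layers at the same time, and \emph{contiguous} if each agent holds at most one interval of each layer. It is \emph{proportional} if each of the $n$ agents receives at least $1/n$ of her value for the cake. For one layer, such a division can be found by asking the agents to evaluate intervals and to cut off intervals of a given value \cite{St,EP}. These are the queries of Robertson and Webb \cite{RW}, called \emph{short-knife} queries in the layered setting.

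With several layers a new difficulty appears. When two agents exchange instruments, postponing the exchange gives each of them more of one layer and less of another. The right moment solves an equation in two densities, and short knives can only approximate it. An approximation is not enough, because agents with equal valuations must all receive exactly $1/n$. Hosseini et al.\ therefore add a \emph{long knife} to the model, and Sanpui \cite{Sa} adds a \emph{pair of knives}. We ask whether these additional queries are necessary.

\subsection{Our results}
We assume throughout that every layer is $[0,1]$ and that all densities are positive almost everywhere.

In Section \ref{sec:exact}, we show that for $n=m$ every finite deterministic protocol needs $m-1$ of the additional cuts in the worst case (Theorem \ref{thm:lower}). This number is tight for identical agents.

In Section \ref{sec:prop}, we show that one more agent brings the number down to zero. For all $n>m$, short knives find a proportional, feasible and contiguous division of the entire cake (Theorem \ref{thm:main}). The protocol always terminates. Its number of queries is polynomial in $n$ and $\log R$ when the densities of each agent vary by a factor of at most $R$. We do not obtain a bound in terms of $n$ alone.

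Thus, for positive densities and $n\ge m\ge2$, a finite deterministic short-knife protocol exists if and only if $n>m$.

\begin{table}[htbp]
\centering
\caption{Computing a proportional, feasible and contiguous multi-allocation.}
\begin{tabular}{|c|c|c|c|}
\hline
Agents & Layers & Queries & Reference\\ \hline
$n\ge m$ & $2^a$ & short and long knives suffice & \cite{HIS}\\ \hline
$n\ge m$ & $3$, $2^a3$ & short and long knives suffice & \cite{Sa}\\ \hline
$n=m$ & any & $m-1$ long or pair cuts are necessary & Theorem \ref{thm:lower}\\ \hline
$n>m$ & any & short knives suffice (positive densities) & Theorem \ref{thm:main}\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}
Hosseini et al.\ \cite{HIS} compute contiguous proportional divisions when $m$ is a power of two, and non-contiguous ones for every $m$. Sanpui \cite{Sa} obtains contiguity for $m=3$ and $m=2^a3$, and asks about arbitrary $m$. All these procedures use long knives. Igarashi and Meunier \cite{IM} prove existence for all $n\ge m$ by a topological argument. Kawase, Roy and Sanpui \cite{KRS} study the number of cuts under the related constraint that all shares have equal length.

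Br\^anzei and Nisan \cite{BN} simulate moving knives by Robertson--Webb queries up to a small error. Our protocol has no error. Exact and equitable divisions of a single cake cannot be found by finite protocols \cite{RW,CP,PW}. Our lower bound follows the idea of those proofs, which is to answer so that the required equations never hold.

We use several classical tools: the last-diminisher rule \cite{St}, the wrap-around rule of McNaughton \cite{Mc}, the splicing of a slow and a fast machine by Gonzalez and Sahni \cite{GS}, and envy-free matchings \cite{Ku,AS}. Hosseini et al.\ already merge layers and use such matchings for layered cakes.

\section{Preliminaries}
There are $n$ agents and $m\le n$ layers, each a copy of the time interval $[0,1]$. Agent $i$ has an integrable density $v_{il}$ on layer $l$, positive almost everywhere. An instance is \emph{$R$-bounded} if, for each agent, the supremum of her densities over all layers is at most $R$ times their infimum.

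A \emph{layered piece} consists of finitely many intervals in each layer. We ignore finite sets of points. The \emph{length} of a layered piece $X$ is the total length of its intervals, and $V_i(X)$ is the integral over $X$ of the densities of agent $i$. We normalize so that \emph{the whole cake is worth $n$ to every agent}.

A \emph{track} is a layered piece that has at most one interval in each layer and uses at most one layer at each time. It is \emph{full} if it uses a layer at every time. We write $T[x,y]$ for the part of $T$ between the times $x$ and $y$. A complete, feasible and contiguous multi-allocation is a partition of the cake into tracks $P_1,\dots,P_n$.

\subsection{Fairness notions}
\textbf{Definition 1.} A multi-allocation is \emph{proportional} if $V_i(P_i)\ge1$ for all $i$.

\noindent\textbf{Definition 2.} A multi-allocation is \emph{exact} if $V_i(P_j)=1$ for all $i,j$.

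\smallskip
For identical agents the two notions coincide. When some agents are to share a part of the cake, a \emph{solution} is a partition of that part into tracks, one for each of these agents, each worth at least $1$ to its owner.

\subsection{Lines}
A \emph{line} is a sequence of tracks $T_1,\dots,T_r$, no two of which use the same layer, such that $T_2,\dots,T_r$ are full and $T_1$ covers exactly the times $[z,1]$ for some $z<1$. We identify it with $[z,r]$, where the point $j-1+t$ stands for $T_j$ at time $t$. Every subinterval of length at most $1$ is a track. A subinterval of length exactly $1$ is a \emph{unit}.

The \emph{windows} are the sets $[x,x+1]\cap[z,r]$ for $0\le x\le r-1$. They include all units and all $T_j$. If $r\ge2$, deleting a window and joining the remaining parts gives a line with $r-1$ tracks.

\subsection{Computational model}
\textbf{Short knife.} An evaluation query returns the value to agent $i$ of an interval of one layer. A cut query, given $i,l,x,p$, returns the point $y$ with $\int_x^yv_{il}=p$.

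\noindent\textbf{Long knife and pair of knives.} The protocol names an agent $i$, a number $p$ and step functions $c_1,\dots,c_m$. A \emph{long cut} returns the least $y$ with $\int_0^y\sum_lc_lv_{il}=p$. A \emph{pair cut} returns some $x\le y$ with $\int_x^y\sum_lc_lv_{il}=p$. The queries of \cite{HIS,Sa}, including those on merged layers, have this form with $c_l\in\{0,\pm1\}$, up to a constant that short evaluations reveal.

Any cut query may report that its equation has no solution. Protocols are deterministic and compute exactly with real numbers. A protocol is \emph{finite} if it halts on every instance.

\section{Exact multi-layered cake cutting}\label{sec:exact}
We begin with $n=m$ identical agents. Every agent is then busy at all times, so every cut moves at least two layers.

\begin{theorem}\label{thm:lower}
Let $n=m\ge2$. Suppose that a protocol halts with a feasible proportional multi-allocation whenever the agents are identical and their densities lie in $[1/2,2]$. Then on some such instance it makes at least $m-1$ long or pair cuts.
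\end{theorem}

\begin{proof}
We answer the queries adaptively. We keep a list of \emph{marked} times, initially $0$ and $1$, and a common valuation whose densities lie in $(1/2,2)$ and are constant between marks. Let $F(x)\in\mathbb R^m$ list the values of $[0,x]$ in the layers. Once $x$ has been marked, $F(x)$ stays fixed. We start with constant densities that sum to $m$, such that no nonempty proper set of layers has an integer value.

The \emph{jump} of a layered piece $Y$ at $x$ is the indicator vector of the layers it uses just before $x$, minus that of the layers it uses just after $x$. The value of $Y$ is the sum, over its endpoints $x$, of the inner product of this jump with $F(x)$.

Given a query, we first mark the times named in it, including the breakpoints of its step functions. For each of these new marks $x$ we put $c_x=0$. We then compute an answer in the current valuation and mark it. If the answer is a new time $x$, the equation of the query depends on $F(x)$ through an inner product $c_x\cdot F(x)$. For a short cut, $c_x$ is a coordinate vector. If the answer consists of two new times, we mark last one on which the equation depends, if there is such a time, and we put $c_x=0$ for the first.

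Whenever a new time $x$ is marked, we perturb $F(x)$ slightly. If $c_x\ne0$, we stay in the hyperplane on which the equation of the query holds. We choose the perturbation so that the following holds.
\begin{quote}
$(*)$ If a layered piece has an integer value and all its endpoints are among the marks made so far, then its jump at $x$ is a multiple of $c_x$.
\end{quote}
This is possible because there are finitely many such pieces, and each piece with any other jump excludes only finitely many proper affine subspaces of the available choices.

Each answer remains valid for all densities that are uniformly close enough to the current ones and give the same values at the marks. For the minimality of a long cut, note that the function in its equation is piecewise linear, differs from $p$ before the answer, and has nonzero slope just before it. A report that no solution exists persists by compactness. We can therefore make the perturbations decrease so fast that the valuations converge uniformly, and all of them, as well as the limit, are consistent with the answers given earlier. The protocol halts on the limit, so it halts against our answers. Finally, we mark the endpoints of its output, with $c_x=0$ for the new ones.

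The output is proportional for the final valuation. Hence every bundle is worth exactly $1$, the whole cake is allocated, and every agent holds exactly one layer at each time.

We now go through the marks in $(0,1)$ in the reverse of the order in which they were made. We maintain a partition of the bundles into groups, initially singletons, such that the union of each group has zero jump at all marks already treated. Let $x$ be the next mark. Every group has an integer value, so by $(*)$ its jump at $x$ is a multiple of $c_x$. This jump has entries in $\{0,\pm1\}$ that sum to zero. It therefore vanishes unless $x$ is the last mark of a long or pair cut. In that case all nonzero jumps agree up to sign. Two groups cannot have the same nonzero jump, since they are disjoint, and the jumps of all groups sum to zero. So either all jumps vanish, or exactly two groups have opposite nonzero jumps, and we merge those two.

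At the end, each group is a union of whole layers with an integer value, so only one group is left. There have been $m-1$ merges, each due to a different long or pair cut.
\end{proof}

\section{Proportional multi-layered cake cutting}\label{sec:prop}
From now on $n>m$. The protocol distinguishes two situations. If the agents disagree noticeably about certain pieces, we turn the disagreement into a surplus, after which approximate cuts suffice. Otherwise we cut exactly. To make an exchange of layers exact, we let an agent pause briefly between the two layers, and we later give the cake freed by this pause to somebody who is idle at that time. The main difficulty is to keep all later cuts away from the earlier pauses.

\subsection{Scales and basic operations}
Put
\[
C=20n,\qquad h=2n^2+3,\qquad H=n(h+1)+3,\qquad G=n(h+H+3),\qquad Q=(n^2+2)(4n+1),
\]
and $N=1+n(G+Q+4n^2+6)=O(n^5)$. A \emph{scale} is a sequence $0<e_0<\dots<e_N\le1/C$ with the following property for all $s<N$.
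\begin{quote}
(S) If the length of a layered piece, or its value to some agent, is at most $Ce_s$, then its length and all its values are less than $e_{s+1}/C$.
\end{quote}
Equivalently, if one of these $n+1$ numbers is at least $e_{s+1}/C$, then all of them exceed $Ce_s$. In particular, $e_{s+1}>C^2e_s$. Length and the valuations are mutually absolutely continuous finite measures, so a rational scale can be chosen from $e_N$ downwards. Until the proof of Theorem \ref{thm:main}, we assume that a scale is given. All comparisons between lengths and values below are applications of (S).

Let $f(X)=\max_iV_i(X)$, where $i$ ranges over the agents who have not yet been served. We use two operations.
\begin{itemize}
\item \emph{Cutting.} If $X$ consists of a fixed piece and an interval growing in one direction along a track or line, short queries find the exact point at which $f(X)$ equals a given number. We locate this point for each agent and take the first.
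\item \emph{Bisection.} Suppose that changing a parameter $x\in[0,n]$ by $d$ adds length at most $d$ to $X(x)$ and removes length at most $d$. Given parameters with $f<p$ and with $f\ge p$, we find one with $p\le f<p+e_1/C$ by $O(\log(1/e_0))$ evaluations of $f$.
\end{itemize}
Our pieces have $O(n)$ intervals, so one cutting or one evaluation of $f$ takes $O(n^2)$ short queries.

\subsection{Dividing with a surplus}
We recall the following fact \cite{Ku,AS}.

\begin{lemma}\label{lem:match}
In a bipartite graph between $k\ge1$ agents and $k$ pieces in which every piece has a neighbor, there is a nonempty matching such that no unmatched agent is adjacent to a matched piece.
\end{lemma}

\begin{proof}
Take a minimal nonempty set $Y$ of pieces with at most $|Y|$ neighbors. By minimality, $Y$ satisfies Hall's condition, so it can be matched onto its set of neighbors.
\end{proof}

\begin{lemma}\label{lem:all}
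Suppose that a layered piece has at most one interval in each layer, uses at most $k$ layers at each time, and is worth at least $k+e_1$ to each of $k$ agents. Then short queries find a solution.
\end{lemma}

\begin{proof}
Coloring the intervals greedily in order of their left endpoints arranges them into $k$ tracks, possibly empty, no two of which use the same layer.

If every track has $f\ge1$, join each agent to the tracks she values at least $1$, and allocate according to Lemma \ref{lem:match}. The remaining agents value each allocated track below $1$.

Otherwise there are tracks $S,T$ with $f(S)<1\le f(T)$. Bisection gives a track $X=T[0,x]\cup S[x,1]$ with $1\le f(X)<1+e_1/C$. Give $X$ to an agent who values it most, and replace $S,T$ by the track $S[0,x]\cup T[x,1]$.

In both cases we continue with equally many agents and tracks. The total loss of surplus is less than $ne_1/C<e_1$, so we can continue until everybody is served.
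\end{proof}

If long cuts are allowed, we can ask each agent for the least $x$ with $V_i(X)=1$ and take the smallest answer. No surplus is then needed. For $n=m$ identical agents this takes at most $m-1$ long cuts, so Theorem \ref{thm:lower} is tight.

The next lemma treats a line that is to be cut into one more piece than it has tracks.

\begin{lemma}\label{lem:pass}
Let $s\ge1$ and $\varepsilon=e_{s+h}$. Suppose that $q+r+1$ agents share a line $T_1,\dots,T_r$ and $q\ge0$ further tracks, called reserved. Suppose that every agent values each reserved track at least $1$ and the line at least $r+1-e_s$, and that $f(T_1)>1+\varepsilon$. Then short queries find one of the following:
\begin{itemize}
\item[(a)] a unit with $f\le1+\varepsilon$;
\item[(b)] a solution;
\item[(c)] a partition of the line into $r+1$ intervals, each worth within $\varepsilon$ of $1$ to every agent.
\end{itemize}
\end{lemma}

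\begin{proof}
Put $\eta=e_{s+h-1}$. We may assume $f(T_r)>1+\varepsilon$, since otherwise $r\ge2$ and (a) holds. We cut each $T_j$ at one time $t_j$ and form the pieces
\[
X_1=T_1[z,t_1],\qquad X_j=T_{j-1}[t_{j-1},1]\cup T_j[0,t_j]\quad(2\le j\le r),\qquad X_{r+1}=T_r[t_r,1].
\]
Choose $t_1$ with $f(X_1)=1+\eta$. By (S), $z+r\eta<t_1<1-\eta$.

For $j=2,\dots,r$, examine the unit $T_{j-1}[t_{j-1},1]\cup T_j[0,t_{j-1}]$. If it has $f\le1+\varepsilon$, we have (a). Otherwise let $t_j$ be the least time with $t_j\ge(r+1-j)\eta$ and $f(X_j)\ge1+\eta$. The time $t_{j-1}-\eta$ satisfies both conditions, because removing length $\eta$ from the unit costs less than $\varepsilon/C$. Hence $t_j\le t_{j-1}-\eta$, and all $X_j$ are tracks.

\textbf{Case 1:} $f(X_{r+1})<1+\eta$. If some $t_j$ were equal to $(r+1-j)\eta$, we would have $t_r=\eta$, and so $f(X_{r+1})>f(T_r)-\varepsilon/C>1+\eta$. Thus $f(X_j)=1+\eta$ for all $j\le r$. Every agent then values every $X_j$ between $1-e_s-r\eta$ and $1+\eta$, which gives (c).

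\textbf{Case 2:} $f(X_{r+1})\ge1+\eta$. There are at most $n^2$ numbers $V_i(X_j)$. Choose $u\in\{s,s+2,\dots,s+2n^2\}$ such that none of them lies strictly between $1+e_u$ and $1+e_{u+2}$. Join each agent to all reserved tracks and to those $X_j$ that she values at least $1+e_{u+2}$. Every piece has a neighbor because $e_{u+2}\le\eta$, so Lemma \ref{lem:match} applies.

If all $X_j$ are matched, the other agents take the reserved tracks and we have (b). Otherwise some agent is unmatched, so no reserved track is matched. Hence there are two consecutive pieces $X_j$ of which exactly one is matched. Move the cut between them by $e_{u+1}<\eta$ into the matched piece. All pieces remain tracks. The part moved is worth between $Ce_u$ and $e_{u+2}$ to everybody, so each matched agent can still take her piece.

Give the reserved tracks to any $q$ unmatched agents. Some number $k$ of agents and of pieces $X_j$ remain. The union of these pieces has at most one interval in each layer, because each $T_j$ was cut only once. Each remaining agent values it at least $k-e_s-ne_u+Ce_u\ge k+e_1$. Lemma \ref{lem:all} gives (b).
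\end{proof}

We now show that when there are more agents than tracks, a surplus for a single agent is enough.

\begin{lemma}\label{lem:one}
Let $s\ge1$. Suppose that $k\ge r+1$ agents each value a line with $r$ tracks at least $k-e_s$, and that one of them values it at least $k+e_{s+H}$. Then short queries find a solution.
\end{lemma}

\begin{proof}
Call this agent $0$. Put $u=s+n(h+1)$ and $\delta=e_{u+2}$, so that her surplus is at least $e_{u+3}$. Define
\[
g(X)=\max\Bigl\{V_0(X)-\delta,\ \max_{i\ne0}V_i(X)\Bigr\}.
\]
Cutting and bisection work for $g$ as they do for $f$. We serve the other agents one at a time, and let $k$ and $r$ denote the current numbers. After $j$ steps, with $s_j=s+j(h+1)$, we maintain that $k\ge r+1$, that every agent values the line at least $k-e_{s_j}$, and that agent $0$ values it at least $k+e_{u+3}-2j\delta$.

Put $\varepsilon=e_{s_j+h}$. We look for a prefix of $T_1$ or a window $X$ with $1\le g(X)\le1+\varepsilon$.
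\begin{itemize}
\item If $g(T_1)>1+\varepsilon$ and $k\ge r+2$, cut a prefix $X$ of $T_1$ with $g(X)=1$.
\item If $g(T_1)>1+\varepsilon$ and $k=r+1$, apply Lemma \ref{lem:pass} with index $s_j$ and $q=0$. The surplus of agent $0$ exceeds $n\varepsilon$, which excludes (c). Outcome (b) ends the proof. Outcome (a) gives a window with $g\le1+\varepsilon$.
\item Otherwise $T_1$ itself is a window with $g\le1+\varepsilon$.
\end{itemize}
If we obtain such a window, then $r\ge2$, since the whole line is worth at least $2-e_{s_j}$ to an agent other than $0$. That agent also values some track at least $1$. So if the window has $g<1$, bisection over the windows gives the required $X$.

Suppose that an agent other than $0$ values $X$ at least $1$. We give it to her and delete it from the line, and the invariants hold for $j+1$.

Otherwise $V_0(X)\ge1+\delta$, and all the others value $X$ below $1$. The interval $X$ contains an end of some track $T_l$. Shorten $X$ by $e_{u+1}$ on the side farther from that end, and give the result to agent $0$. She loses less than $\delta$. What remains has at most one interval in each layer and uses at most $r\le k-1$ layers at each time. It is worth at least $k-1-e_{s_j}+Ce_u\ge k-1+e_1$ to each other agent, so Lemma \ref{lem:all} completes the solution.

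Each step reduces $k$ and preserves $k\ge r+1\ge2$, so the process ends with a solution.
\end{proof}

\begin{lemma}\label{lem:three}
Let $s\ge1$ and $\theta=e_{s+G}$. Suppose that $k\ge r+1$ agents each value a line with $r$ tracks at least $k-e_s$. Then short queries find one of the following:
\begin{itemize}
\item[(a)] a unit with $f\le1+\theta$;
\item[(b)] a solution;
\item[(c)] a partition of the line into $k$ intervals, each worth within $\theta$ of $1$ to every agent.
\end{itemize}
\end{lemma}

\begin{proof}
We reserve successive prefixes of the line without serving anybody. After $q$ steps, with $s_q=s+q(h+H+3)$, we maintain the following. Each reserved interval is a track worth between $1$ and $1+e_{s_q}$ to everybody. The rest is a line with $r'$ tracks, where $k-q\ge r'+1$, and it is worth at least $k-q-e_{s_q}$ to everybody.

Let $P$ be the first track of the rest. Put $\varepsilon=e_{s_q+h}$ and $\varepsilon'=e_{s_q+h+H+2}$. If $k-q=r'+1$ and $f(P)>1+\varepsilon$, Lemma \ref{lem:pass} finishes the proof.

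Otherwise cut prefixes $X\subset X'$ of the rest with $f(X)=1+\varepsilon$ and $f(X')=1+\varepsilon'$. Deleting either of them leaves a nonempty line with at most $k-q-2$ tracks, because either $k-q\ge r'+2$ or $X\supseteq P$. If $X'$ is longer than $1$, its first unit gives (a). If it is not, and everybody values $X'$ at least $1$, we reserve $X'$ and continue.

It remains to treat the case in which some agent $i$ has $V_i(X')<1$. The piece $X'\setminus X$ is worth at least $\varepsilon'-\varepsilon$ to somebody, and hence more than $Ce_{s_q+h+H+1}$ to $i$. Give $X$ to an agent who values it most. This agent is not $i$. Give the reserved tracks to $q$ further agents other than $i$. Each of the remaining $k'=k-q-1$ agents values the remaining line at least $k'-e_{s_q+h+1}$, and $i$ values it at least $k'+e_{s_q+h+1+H}$. Lemma \ref{lem:one} gives (b).
\end{proof}

\subsection{Dividing without a surplus}
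Exact steps follow the last-diminisher rule. We \emph{award} a track $X$ with $f(X)=1$ by giving it to an agent who values it $1$. This preserves the property that each unserved agent values the unallocated cake at least the number of unserved agents.

A \emph{state of order $s$} has $k$ unserved agents and a line of $r$ full tracks, where $k\ge r+1$. It also has $m-r$ disjoint closed time intervals in $(0,1)$, called \emph{seams}, of total length at most $e_{s-1}$. Each seam $J$ has a \emph{left layer} and a \emph{right layer}, and the part over $J$ of one of these two layers is its \emph{crumb}. We require the following.
\begin{enumerate}
\item[(i)] The tracks and the crumbs partition the unallocated cake, which is worth at least $k$ to every unserved agent.
\item[(ii)] For each seam $J$, some served agent is idle during $J$, holds the right layer just before $J$, and holds the left layer just after $J$. Different seams have different such agents.
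\item[(iii)] Each crumb is loose or attached. It is \emph{loose} if its layer occurs in no track of the line and in no other crumb. It is \emph{attached} to a track if that track uses the left layer just before $J$, the right layer just after $J$, and during $J$ the one of these two that is not the layer of the crumb. A track changes layer only at the seams of its attached crumbs.
\end{enumerate}
The initial cake is a state of order $1$.

We can exchange an attached crumb with the part of its track over the seam, and the result is again a state. We \emph{turn} a crumb \emph{left} or \emph{right} by making it belong to the left or the right layer in this way. By (S), all crumbs together are worth less than $e_s/C$, and turning any of them changes the value of any part of the line by less than $e_s/C$.

Suppose that a bundle meets a track $T$ in at most one time interval, and is to receive some crumbs attached to $T$ at times when it is idle. We use the following \emph{turning rule}: a crumb that lies after that interval is turned right, and any other is turned left. The layers of these crumbs then differ from one another and from those that the bundle holds in $T$, so contiguity is preserved. Loose crumbs never violate contiguity.

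\begin{lemma}\label{lem:gap}
In a state of order $s$ with $r\ge2$, suppose that we know a unit with $f\le1+e_v$, where $v\ge s$. Then short queries serve one agent and produce a state of order $v+4n^2+5$ with $r-1$ tracks. The new crumb is attached, and its seam is at distance at least $e_{v+1}$ from $0$ and $1$.
\end{lemma}

\begin{proof}
Let $\varphi(x)=f([x,x+1])$ for $x\in[0,r-1]$. The line is worth at least $r+1/2$, so some track has $f\ge1+1/(2n)$. For $l=1,\dots,2n^2+1$, put $\alpha_l=e_{v+2l}$ and $\lambda_l=e_{v+2l+1}$. Find by bisection a point $x_l$ with
\[
1+\alpha_l\le\varphi(x_l)\le1+2\alpha_l .
\]
The integers and the points whose time is an endpoint of a seam divide $[0,r-1]$ into at most $2n^2$ closed cells. So two points $x_l,x_{l'}$ with $l<l'$ lie in a common cell. Their values of $\varphi$ differ by at least $\alpha_{l+1}/2$, so by (S) this cell is longer than $3\lambda_l$. In particular, it does not correspond to a seam.

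Move $x_l$ by $e_{v+2l-1}$ towards the farther end of this cell, and write the resulting unit as
\[
U=T_j[t,1]\cup T_{j+1}[0,t].
\]
Turn left the crumbs attached to $T_{j+1}$ before $t$, and turn right those attached to $T_j$ after $t$. After these changes, $1<f(U)<1+3\alpha_l$.

Now remove from $U$ a growing time interval that starts at $t$ and extends towards the farther end of the cell. Removing length $\lambda_l$ would lower every value by more than $C\alpha_l$. So cutting gives an interval $J=[a,b]$, shorter than $\lambda_l$ and with $t$ as an endpoint, such that
\[
X=T_{j+1}[0,a]\cup T_j[b,1]
\]
has $f(X)=1$. The interval $J$ is at distance at least $e_{v+1}$ from the ends of the cell.

Award $X$, and replace $T_j,T_{j+1}$ by $T_j[0,t]\cup T_{j+1}[t,1]$. The new seam is $J$, its crumb is $U\setminus X$, and its left and right layers are those that $T_j$ and $T_{j+1}$ used during $J$. This crumb is attached, and the owner of $X$ satisfies (ii). Each crumb that we turned becomes loose, because all of its layer that was in the line now belongs to $X$. The other crumbs keep their status.
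\end{proof}

In outcome (c) of Lemma \ref{lem:three}, we would like to correct the cuts one after another. A cut inside a seam may leave nobody free to hold the crumb. We avoid this by passing a small piece from the end of the line to the first bundle. This moves all cuts in the same direction, whichever agents receive the bundles.

\begin{lemma}\label{lem:finish}
In a state of order $s$ with $r\ge2$, let $u\ge s$. Suppose that $0=x_0<\dots<x_k=r$ divide the line into intervals of length at most $1-e_{u+Q}$, each worth within $e_u$ of $1$ to every unserved agent. Then short queries find a solution for the tracks and crumbs.
\end{lemma}

\begin{proof}
For $w\in\{u+l(4n+1):1\le l\le n^2+1\}$ consider the intervals
\[
I_j=[x_j-e_{w+2n},\ x_j-e_{w-2n}],\qquad 1\le j\le k .
\]
For fixed $j$, the intervals belonging to different $w$ are farther apart than the length of any seam. So each pair of a seam and an index $j$ excludes at most one $w$, and we can choose $w$ such that no point of any $I_j$ has its time in a seam.

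Put $y_k=r-e_w\in I_k$. We will choose $y_j\in I_j$ for $j<k$. Close the line into a circle of length $r$, and let $A_1=[y_k,r]\cup[0,y_1]$ and $A_j=[y_{j-1},y_j]$ for $j\ge2$. Each of these arcs is shorter than $1$. Since $r\ge2$, each is a track and meets every $T_l$ in at most one interval.

During any seam, $r$ of the arcs are busy throughout and the others are idle throughout. Which arcs these are does not depend on the choice of the $y_j\in I_j$. As $k>r$, we can now assign every crumb to an arc that is idle during its seam, and apply the turning rule. After this, each $[x_{j-1},x_j]$ together with the crumbs assigned to $A_j$ is worth within $2e_u$ of $1$ to every unserved agent.

For $j=1,\dots,k-1$, choose $y_j$ so that $A_j$ with its crumbs has $f=1$, and award this bundle. We show by induction that
\[
e_{w-2j}\le x_j-y_j\le e_{w+2j},
\]
so that indeed $y_j\in I_j$. The part of $A_j$ preceding $x_{j-1}$, which for $j=1$ is $[y_k,r]$, has length between $e_{w-2j+2}$ and $e_{w+2j-2}$. Its values therefore lie between $Ce_{w-2j+1}$ and $e_{w+2j-1}/C$. If the bundle ended at $x_j$, all its values would thus lie between $1+e_{w-2j+1}$ and $1+e_{w+2j-1}$. Shortening it by $e_{w-2j}$ leaves all values above $1$, and shortening it by $e_{w+2j}$ brings all of them below $1$. This proves the claim.

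The last agent takes $A_k$ with its crumbs. By (i) and the award rule, she values it at least $1$.
\end{proof}

It remains to divide a single track together with the crumbs.

\begin{lemma}\label{lem:single}
Suppose that Lemma \ref{lem:gap}, applied to a state of order $s$ with $v\ge s+10n+7$, produces a state with a single track $T$. Then short queries find a solution for $T$ and the crumbs.
\end{lemma}

\begin{proof}
All crumbs together are worth less than $1/C^2$.

\textbf{Case 1:} $k\ge3$. Find $t$ with $f(T[0,t])=5/4$, and if $t$ lies in a seam, move it to the end of that seam. Turn the attached crumbs after $t$ right and those before $t$ left. Now $1<f(T[0,t])<3/2$, and everybody values $T[t,1]$ above $1$. Award a prefix of $T[0,t]$ together with all crumbs after $t$. Then award a suffix of $T[t,1]$ together with all crumbs before $t$. Both bundles are tracks, by the turning rule. One track without crumbs remains, and we award its prefixes until the last agent takes the rest.

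\textbf{Case 2:} $k=2$. One agent will divide the remaining cake into two tracks of equal value, and the other will choose. All values below are those of the divider.

Let $[a,b]$ be the newest seam, and let $J_L,J_R$ be the parts of its left and right layers over it. Call the other seams and crumbs \emph{old}. The old seams have total length at most $e_{s-1}$. The tracks $T[0,a]\cup J_L$ and $J_R\cup T[b,1]$ use different layers. Denote their values by $\ell$ and $\rho$. Reversing time if necessary, assume $\ell\le\rho$. We use the bundles
\[
A=T[0,x]\cup J_R\cup T[b,y],\qquad B=T[x,a]\cup J_L\cup T[y,1].
\]
Let $y_0$ be the time at which $T[y_0,1]$ is worth $(\rho-\ell)/2$. Then $J_R\cup T[b,y_0]$ is worth $(\ell+\rho)/2$, and $T[b,y_0]$ is worth more than $1/2$.

Choose $w\in\{s+5l:1\le l\le2n+1\}$ such that $x=e_w$ and $I=[y_0-e_{w+2},y_0-e_{w-2}]$ avoid the old seams. This is possible because each old seam excludes at most two values of $w$. We have $x<e_{v+1}\le a$ and $I\subset(b,1)$. For $y\in I$, exactly one of $A,B$ is idle during each old seam, and which one does not depend on $y$. Give the crumb to that bundle, applying the turning rule separately to the two tracks above. Both bundles are then tracks.

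With $y=y_0$, the value of $A$ and its crumbs would exceed half of the total by the value of $T[0,x]$, up to an error smaller than $e_s$. This excess lies between $e_{w-1}$ and $e_{w+1}$. By (S), the cut $y$ that removes exactly this excess lies in $I$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $n>m$, let every layer be $[0,1]$, and let all densities be positive almost everywhere. There is a finite deterministic protocol that uses only short-knife queries and computes a complete proportional multi-allocation that is feasible and contiguous. On $R$-bounded instances it makes $O(n^{10}\log(nR))$ queries, without knowing $R$.
\end{theorem}

\begin{proof}
For $m=1$ we use the last-diminisher protocol. Let $m\ge2$, and suppose first that a scale is given. Starting from the initial state, we repeat the following round while $r\ge2$.

Let $s$ be the order of the current state, and put $u=s+G$ and $v=u+Q+1$. The line is worth at least $k-e_s$ to every unserved agent, so we can apply Lemma \ref{lem:three}.
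\begin{itemize}
\item In outcome (b), allocate the line as prescribed, and give each crumb to the agent associated with its seam by (ii). Her bundle remains a track, whichever of the two layers the crumb belongs to. We are done.
\item In outcome (c), if all intervals have length at most $1-e_{u+Q}$, we finish by Lemma \ref{lem:finish}.
\item Otherwise we know a unit with $f\le1+e_v$. In outcome (a) it is given. In outcome (c), take a unit that lies in a longest interval, except for a part of length at most $e_{u+Q}$. Apply Lemma \ref{lem:gap} to this unit.
\end{itemize}
If $r$ reaches $1$, we finish by Lemma \ref{lem:single}. There are at most $m-1\le n-2$ rounds, and each raises the order by $G+Q+4n^2+6$. Hence all indices used are below $N$.

The run consists of $O(n^3)$ bisections, cuttings and evaluations, so it makes $O(n^5\log(1/e_0))$ short queries. In an $R$-bounded instance all densities lie in $[1/K,K]$, where $K=nR$. The sequence defined by $e_N=1/C$ and $e_{s+1}=2C^2K^2e_s$ is then a scale, with $\log(1/e_0)=O(n^5\log(nR))$.

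Finally, we remove the assumption that a scale is known. A \emph{trial} runs the protocol with a candidate sequence, and is abandoned if a step cannot be carried out or the query bound for that sequence is exceeded. Its output is accepted only after it has been checked, which takes at most $nm$ evaluation queries. We interleave two series of trials, one query at a time. The first uses the geometric sequences above for $R=2,4,16,256,\dots$, squaring the guess each time, and gives the stated bound. The second enumerates all increasing sequences of $N+1$ positive rationals not exceeding $1/C$, and so reaches a scale for every instance.
\end{proof}

\section{Discussion}
For positive densities, we have determined when a proportional, feasible and contiguous multi-allocation can be computed with the standard queries of cake cutting. Section \ref{sec:exact} shows that $m$ agents sharing $m$ layers need $m-1$ cuts of a stronger kind. Section \ref{sec:prop} shows that any larger number of agents needs none. Several questions remain.

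\begin{itemize}
\item \textbf{Zero densities:} Positivity is used to keep the seams short and to pass a surplus to all agents. Theorem \ref{thm:main} does not cover densities that vanish on intervals, or layers that are available for only part of the day. We do not know whether it extends to these cases.
\item \textbf{Query complexity:} We have not optimized the exponent. It is open whether the dependence on $R$ can be removed for $n=m+1$.
\item \textbf{Number of long cuts:} For $n=m$ agents with different valuations, the procedure described after Lemma \ref{lem:all} uses $O(m^2)$ long cuts, while our lower bound is $m-1$.
\end{itemize}

\end{document}
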